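\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, hyperref}

\DeclareMathOperator{\Span}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Friedrichs matrices and greedy orderings]{Short proofs for Friedrichs matrices and greedy orderings in the method of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard bound on the rate of convergence of cyclic projections is the product of the Friedrichs numbers of consecutive subspaces. Darwin, Jha, Roy, Seifert, Steele and Stigant proved that these numbers can be prescribed arbitrarily, and that the Greedy Algorithm for ordering the subspaces, although not optimal, gives a product no larger than the square root of the optimal one, and generically smaller. We give simpler proofs of both theorems. The first follows from one direct sum of planes, with no division into cases and no theory of closed sums. The second, including strictness, follows from a single greedy run, which may start at any subspace. One family of examples, in which the cost of every ordering is given by a formula, shows both that the algorithm fails and that the estimate is sharp.
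\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider $N\ge2$ closed subspaces $M_1,\dots,M_N$ of a Hilbert space $X$ over $\FF\in\{\RR,\CC\}$, with orthogonal projections $P_1,\dots,P_N$ and intersection $M$. By Halperin's theorem \cite{Hal62}, for every ordering $\sigma\in S_N$ the powers of $T_\sigma=P_{\sigma(N)}\cdots P_{\sigma(1)}$ converge strongly to the orthogonal projection $P_M$ onto $M$. The speed of convergence can be estimated using the \emph{Friedrichs numbers}
$$c(M_k,M_\ell)=\sup|(x,y)|,$$
where $x\in M_k$ and $y\in M_\ell$ range over the vectors of norm at most $1$ which are orthogonal to $M_k\cap M_\ell$. We regard $w(k,\ell)=c(M_k,M_\ell)\in[0,1]$ as the weight of an edge joining $k$ and $\ell$, and an ordering $\sigma$ as a cycle of \emph{cost}
$$r_\sigma=\prod_{k=1}^N w\big(\sigma(k),\sigma(k+1)\big).$$
Here and below $N+1$ is read as $1$. If $r_\sigma>0$ and $M_k\cap M_\ell=M$ for $k\ne\ell$, then $\|T_\sigma^n-P_M\|=O(r_\sigma^n)$ by a result of Deutsch and Hundal \cite[Corollary~2.10]{DeHu97}. Kayalar and Weinert \cite{KaWe88} had proved this for \emph{independent} subspaces, meaning that the sum of the spaces $M_k\cap M^\perp$ is algebraically direct. They also proposed a greedy method for finding the optimal cost $r_*=\min_\sigma r_\sigma$. We use it in the form studied by Darwin, Jha, Roy, Seifert, Steele and Stigant \cite{DJRSSS}.

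\begin{quote}\textsc{Greedy Algorithm:}
Call $\tau\in S_N$ \emph{greedy} if, for $1\le j<N$, the index $\tau(j+1)$ minimises $w(\tau(j),\ell)$ over all $\ell\notin\{\tau(1),\dots,\tau(j)\}$. For each $k$ find the least cost $r_k$ of a greedy ordering with $\tau(1)=k$. Return a greedy ordering of cost $r_G=\min_k r_k$.
\end{quote}

The formulation in \cite{DJRSSS} also has a rule for choosing between orderings of equal cost, which does not affect $r_k$ or $r_G$. That paper contains two theorems. The first \cite[Theorem~2.1]{DJRSSS} says that the weights can be prescribed freely in $[0,1]$. The second \cite[Theorem~4.1]{DJRSSS} says that $r_*\le r_G\le r_*^{1/2}$, with $r_G<r_*^{1/2}$ outside two degenerate cases. We prove both in full and from the definitions.

Section~\ref{sec:Fried} deals with the first theorem. The original proof treats weights smaller than $1$ by a finite-dimensional construction, adjoins a second construction for weights equal to $1$, and appeals to the characterisation of closed sums by Friedrichs numbers. We use one construction for all weights, and need only that the norm of a block diagonal operator is the supremum of the norms of its blocks. In Section~\ref{sec:greed} we recover the hardness of the ordering problem and the failure of the Greedy Algorithm. Section~\ref{sec:est} contains the second theorem and its sharpness. In \cite{DJRSSS} strictness requires a separate analysis of equality, which uses the greedy runs from all $N$ starting points. We remove this step by breaking ties in favour of an optimal ordering. One run then gives the strict inequality directly, and it does so for each $r_k$ separately.

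The ingredients taken from earlier work are identified in the remarks. In particular, the non-strict estimate is classical. For positive weights it becomes, on replacing $w$ by $-\log w$, the theorem of Fisher, Nemhauser and Wolsey \cite{FNW79} that the best-neighbour heuristic attains at least half the weight of a heaviest Hamiltonian cycle; see also \cite{Mo02}.

\section{Realisation of Friedrichs matrices}\label{sec:Fried}

The \emph{Friedrichs matrix} of $M_1,\dots,M_N$ is $(c(M_k,M_\ell))_{k,\ell}$. By definition it is symmetric, its diagonal vanishes and its entries lie in $[0,1]$. According to \cite[Theorem~2.1]{DJRSSS}, which we now prove, there are no other restrictions. The point of the proof is that a Friedrichs number is a supremum, so it suffices to approach each prescribed value from below.

\begin{thm}\label{thm:Fried}
Let $C=(c_{k,\ell})$ be a symmetric $N\times N$ matrix, $N\ge2$, with zero diagonal and entries in $[0,1]$. Over either field $\FF$, it is the Friedrichs matrix of independent closed subspaces $M_1,\dots,M_N$ of a Hilbert space such that $M_k\cap M_\ell=\{0\}$ whenever $k\ne\ell$, and $P_kP_\ell P_m=0$ whenever $k,\ell,m$ are distinct.
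\end{thm}

\begin{proof}
Let $X$ be the orthogonal sum of copies of $\FF^2$, one for each triple $\omega=(k,\ell,n)$ of integers with $1\le k<\ell\le N$ and $n\ge1$. For such a triple put $t_\omega=(1-1/n)c_{k,\ell}<1$ and
$$L_k^\omega=\Span\{(1,0)\},\qquad L_\ell^\omega=\Span\big\{\big(t_\omega,(1-t_\omega^2)^{1/2}\big)\big\},$$
and put $L_j^\omega=\{0\}$ for $j\ne k,\ell$. Let $M_j=\bigoplus_\omega L_j^\omega$, so that $P_j$ acts on each plane as the orthogonal projection onto $L_j^\omega$.

In each plane only two of the $N$ subspaces are non-zero, and these are distinct lines. Thus the sum of the subspaces is direct, their pairwise intersections are trivial and products of three distinct projections vanish, in each plane and hence in $X$. Now let $k<\ell$. The operator $P_kP_\ell$ has norm $t_\omega$ on the planes $\omega=(k,\ell,n)$ and vanishes on all the others. Since $M_k\cap M_\ell=\{0\}$,
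\[
c(M_k,M_\ell)=\sup_{\|x\|,\|y\|\le1}|(P_kx,P_\ell y)|=\|P_kP_\ell\|=\sup_{n\ge1}\Big(1-\frac1n\Big)c_{k,\ell}=c_{k,\ell}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:finite}
If all entries of $C$ are smaller than $1$, the same proof works with just one plane for each pair $k<\ell$ and $t_\omega=c_{k,\ell}$. This is the construction in $\FF^{N(N-1)}$ from \cite{DJRSSS}, to which we owe the idea of giving each pair its own coordinates. Summing pairs of lines whose angles tend to zero is the classical way to produce a non-closed sum of subspaces; compare \cite[\S15]{Ha57}.
\end{rem}

\section{Failure of the Greedy Algorithm}\label{sec:greed}

We can now specify subspaces simply by listing weights. As a first application we recover \cite[Proposition~3.1]{DJRSSS}, which is not needed later. We use Karp's theorem \cite{Ka72} that deciding whether a graph has a Hamiltonian cycle is NP-complete, and imitate the usual reduction of this problem to the Travelling Salesman Problem.

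\begin{prp}
Minimising $r_\sigma$ is NP-hard, even for independent subspaces whose pairwise Friedrichs numbers are all different.
\end{prp}

\begin{proof}
Given a graph on $\{1,\dots,N\}$, $N\ge3$, give its edges distinct weights in $(\frac14,\frac14+\frac1{4N})$ and the remaining pairs distinct weights in $(\frac34,1)$, and realise these as in Remark~\ref{rem:finite}. As $(1+1/N)^N<3$, we have $r_\sigma<3\cdot4^{-N}$ if and only if $\sigma$ is a Hamiltonian cycle of the graph.

To obtain rational bases in polynomial time, use weights $t=2s/(1+s^2)$ with $s\in[0,1]$ a multiple of $1/(8N^3)$, for which $(1-t^2)^{1/2}$ is rational. Consecutive values of $t$ differ by at most $1/(4N^3)$, so each of the two intervals contains at least $N^2-1$ of them.
\end{proof}

Next we show that $r_G>r_*$ can occur for independent subspaces. This was discovered in \cite[Example~3.5]{DJRSSS} by a numerical example with $N=4$.

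\begin{ex}\label{ex:split}
Let $N=2n$ with $n\ge2$, split the indices into two sets $A$ and $B$ of size $n$, and let $0<b^2<a<b<1$. Theorem~\ref{thm:Fried} provides independent subspaces for which the edges have weight $a$ within $A$, weight $b$ between $A$ and $B$, and weight $1$ within $B$. A cycle $\sigma$ has two edges at each index in $A$. So if $j$ of its edges lie within $A$, then $2n-2j$ of them join $A$ to $B$, and
$$r_\sigma=a^jb^{2n-2j}=b^N(a/b^2)^j.$$
This increases strictly with $j$, and a cycle alternating between $A$ and $B$ has $j=0$. On the other hand, since $a<b$, a greedy ordering which has reached $A$ stays there until $A$ is exhausted, and so has $j=n-1$. Therefore
\begin{equation}\label{eq:costs}
r_*=b^N<a^{n-1}b^2=r_G.
\end{equation}
For instance, $N=4$, $a=1/3$ and $b=1/2$ give $r_*=1/16$ and $r_G=1/12$.
\end{ex}

\begin{rem}
These weights are a more symmetric version of those in \cite[Example~4.2]{DJRSSS}, where the cheap edges form a cycle together with chords between its even vertices. The added symmetry is what makes the cost depend on $j$ alone.

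One also obtains a counterexample consisting of lines. If $C$ is the Friedrichs matrix in Example~\ref{ex:split}, then $I+C/N$ is positive definite by diagonal dominance, so it is the Gram matrix of a basis of unit vectors in $\FF^N$. The lines they span have Friedrichs matrix $C/N$. The greedy orderings are unchanged and all costs are divided by $N^N$, so again $r_*<r_G$.
\end{rem}

\section{The square-root estimate and its sharpness}\label{sec:est}

We now bound the error of the Greedy Algorithm. Following \cite{DJRSSS}, call the subspaces \emph{generic} if the weights $w(k,\ell)$, $k\ne\ell$, are all positive and not all equal to $1$. Every edge lies on some cycle, so this just means that $0<r_*<1$. The second assertion below is \cite[Theorem~4.1]{DJRSSS}.

\begin{thm}\label{thm:error}
For any $N\ge2$ closed subspaces of a Hilbert space and any starting index $k$, either $r_k=r_*$ or $r_*<r_k<r_*^{1/2}$. In particular,
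$$r_*\le r_G\le r_*^{1/2},$$
and $r_G<r_*^{1/2}$ if the subspaces are generic.
\end{thm}

\begin{proof}
Suppose that $r_k>r_*$. Renumber the subspaces along an optimal cycle, beginning at $k$, so that $k=1$ and the identity is optimal. Let $\tau$ be the greedy ordering which starts at $1$ and resolves every tie in favour of the smallest index. Write $g_\ell$ for the weight of the edge by which the cycle $\tau$ leaves $\ell$. Then $g_1\cdots g_N=r_\tau\ge r_k>r_*$, so every $g_\ell$ lies in $(0,1]$ and $\tau$ is not the identity.

Whichever of $\ell$ and $\ell+1$ comes first in $\tau$ has the other available as a successor. Hence
\begin{equation}\label{eq:edge}
0<g_\ell g_{\ell+1}\le\min\{g_\ell,g_{\ell+1}\}\le w(\ell,\ell+1),\quad 1\le\ell\le N.
\end{equation}
Let $j<N$ be the first index from which $\tau$ does not proceed to $j+1$. At that moment $j+1$ is the smallest unused index and would have won a tie, so $g_j<w(j,j+1)$. Thus the last inequality in \eqref{eq:edge} is strict for $\ell=j$, and multiplying over $\ell$ gives $r_k^2\le r_\tau^2<r_*$.

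The second assertion follows because $r_G$ is one of the $r_k$, and $r_*\le r_*^{1/2}$ with strict inequality when $0<r_*<1$.
\end{proof}

\begin{rem}
The product inequality in \eqref{eq:edge}, and its multiplication around a cycle, are as in \cite[(4.2) and (4.3)]{DJRSSS}. The bound on the minimum goes back at least to the analysis of the nearest-neighbour heuristic in \cite{RSL77}. What we have added is the choice of $\tau$, which makes a discussion of equality unnecessary.
\end{rem}

Finally, the sharpness statements of \cite[Example~4.2]{DJRSSS} can be read off from \eqref{eq:costs}.

\begin{ex}
Given $r\in(0,1)$ and $N=2n\ge4$, take $b=r^{1/N}$ and $a=b^{1+1/n}$ in Example~\ref{ex:split}. The subspaces are generic, and
$$r_*=r,\qquad r_G=b^{n+2-1/n}>b^{n+2}=r^{2/N}r_*^{1/2}.$$
Hence, for $\varepsilon\in(0,1)$, we have $r_G>(1-\varepsilon)r_*^{1/2}$ as soon as $r^{2/N}\ge1-\varepsilon$. This holds for any fixed even $N\ge4$ when $r$ is close enough to $1$, and for any fixed $r$ when $N$ is even and large enough. In particular, the exponent $1/2$ in Theorem~\ref{thm:error} cannot be replaced by a larger one independent of $N$.
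\end{ex}

\begin{thebibliography}{9}

\bibitem{DJRSSS}
O.~Darwin, A.~Jha, S.~Roy, D.~Seifert, R.~Steele and L.~Stigant.
Non-optimality of the Greedy Algorithm for subspace orderings in the method of alternating projections.
arXiv:1706.06144, 2017.

\bibitem{DeHu97}
F.~Deutsch and H.~Hundal.
The rate of convergence for the method of alternating projections, II.
\emph{J. Math. Anal. Appl.}, 205:381--405, 1997.

\bibitem{FNW79}
M.L.~Fisher, G.L.~Nemhauser and L.A.~Wolsey.
An analysis of approximations for finding a maximum weight Hamiltonian circuit.
\emph{Oper. Res.}, 27(4):799--809, 1979.

\bibitem{Ha57}
P.R.~Halmos.
\emph{Introduction to Hilbert Space and the Theory of Spectral Multiplicity}.
Chelsea, New York, second edition, 1957.

\bibitem{Hal62}
I.~Halperin.
The product of projection operators.
\emph{Acta Sci. Math. (Szeged)}, 23:96--99, 1962.

\bibitem{Ka72}
R.M.~Karp.
Reducibility among combinatorial problems.
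In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, New York, 1972.

\bibitem{KaWe88}
S.~Kayalar and H.L.~Weinert.
Error bounds for the method of alternating projections.
\emph{Math. Control Signals Systems}, 1(1):43--59, 1988.

\bibitem{Mo02}
J.~Monnot.
Approximation results toward nearest neighbor heuristic.
\emph{Yugosl. J. Oper. Res.}, 12(1):11--16, 2002.

\bibitem{RSL77}
D.J.~Rosenkrantz, R.E.~Stearns and P.M.~Lewis~II.
An analysis of several heuristics for the traveling salesman problem.
\emph{SIAM J. Comput.}, 6(3):563--581, 1977.

\end{thebibliography}

\end{document}
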